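# The price of conditioning in distributionally robust optimization based on trimmings: a sharp law in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ambiguity set based on trimmings protects a decision against the error of inferring a conditional distribution from joint data. We ask how large its transportation budget must be to contain the true conditional distribution for *every* event of probability $\alpha$ at once, so that the side information may be chosen after seeing the data. The standard bound is $1/\alpha$ times the squared 2-Wasserstein error of the sample. We find the exact asymptotics in the plane, uniformly in $\alpha$, for every positive Lipschitz density on a square. For the uniform density and $\alpha=N^{-a}$, $0\le a\le1$, the budget is asymptotic to
$$\max\Big\{\frac{1-a}{4}+\frac{2a}{j^2},\;a\Big\}\,\frac{\log N}{\pi N},$$
where $j=2.4048\ldots$ is the first zero of the Bessel function $J_0$. The factor $1/\alpha$ can therefore be replaced by a constant between 1 and 4. There is a phase transition at $a=0.2764\ldots$: below it a single disc is a worst event, and above it a union of many small holes in the sample is.

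## 1. Introduction

A decision maker who holds a joint sample of covariates and uncertain parameters seldom fixes one conditioning event in advance. Customer segments and stress scenarios are often selected after inspecting the data. A guarantee that survives this selection has to hold for all events simultaneously.

The Distributionally Robust Optimization (DRO) framework of Esteban-Pérez and Morales (2022) is well suited to this purpose. It compares a candidate conditional distribution with the set $\mathcal R_{1-\alpha}(\widehat{\mathbb Q}_N)$ of trimmings of the empirical measure. Related models appear in Nguyen et al. (2021) and Xie and Li (2025). The finite sample guarantees of the framework rest on its Lemma 3, taken from Agulló Antolín (2018), which in the quadratic case reads
$$\mathcal W_2\big(\mathcal R_{1-\alpha}(\widehat{\mathbb Q}_N),R\big)\le \mathcal W_2\big(\mathcal R_{1-\alpha}(\mathbb Q),R\big)+\alpha^{-1/2}\,\mathcal W_2(\widehat{\mathbb Q}_N,\mathbb Q).\tag{1}$$
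This holds for all targets $R$ at once, but the last term blows up for rare events. We ask what the smallest valid last term is.

We work with one covariate and one uncertain parameter, which is the critical dimension for random matching. There, $\mathcal W_2^2(\widehat{\mathbb Q}_N,\mathbb Q)$ has order $\log N/N$ (Ajtai et al. 1984). Its leading constant $1/(4\pi)$ was predicted by the method of Caglioti et al. (2014) and proved by Ambrosio et al. (2019). Benedetto and Caglioti (2020) and Ambrosio et al. (2022) treat non-uniform densities. These works settle the case $\alpha=1$.

For $\alpha<1$, known matching theorems leave even the order undecided. Restricting the matchings of Talagrand and Yukich (1993) or Leighton and Shor (1989) to the event bounds the budget by a multiple of $\min\{\log(e/\alpha),\sqrt{\log N}\}\log N/N$. Cascos and López-Díaz (2008) prove that empirical trimming sets are consistent, without a rate. Del Barrio and Matrán (2013) and Kanoria (2021) show that the logarithm disappears when there is spare capacity everywhere. A conditional distribution, however, leaves no spare capacity inside its event.

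We contribute three things.

1. *A sharp law.* Theorem 1 gives the leading term of the least budget that covers all events, simultaneously for all $\alpha\in(0,1]$. It has order $\log N/N$ throughout, and its constant undergoes a phase transition.
2. *A performance guarantee.* Corollary 1 replaces $\alpha^{-1/2}$ in (1) by the asymptotically best possible factor, which is bounded.
3. *A random Faber–Krahn inequality.* Proposition 3 bounds the sampling error of all test functions with support of a given area, however irregular that support is.

Section 2 defines the budget and gives its dual form. Section 3 states the main results and proves them from a few estimates, which are established in the Appendix. Section 4 concludes.

**Notation.** The Euclidean norm of $x$ is $|x|$, and the area of a set $A$ is $|A|$. We write $n:=\log N$. The letters $c,C$ denote positive constants, absolute unless a dependence is indicated. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$. All $o(\cdot)$ terms are uniform over events and trimming levels once the accuracy parameters $\varepsilon,\delta,\eta$ are fixed.

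## 2. The universal transportation budget

### 2.1. Preliminaries and motivation

Let $\widehat{\mathbb Q}_N$ be the empirical measure of i.i.d. points $X_1,\dots,X_N$ with law $\mathbb Q$. The trimming set $\mathcal R_{1-\alpha}(P)$ consists of the probability measures $R\le P/\alpha$. Given an event $\widetilde\Xi$ of probability $\alpha$, with conditional distribution $\mathbb Q_{\widetilde\Xi}$, the DRO problem of Esteban-Pérez and Morales is
$$\text{(P)}\qquad \inf_{\mathbf x}\ \sup\Big\{\mathbb E_R[f(\mathbf x,\boldsymbol\xi)]\ :\ R(\widetilde\Xi)=1,\ \ \mathcal W_2^2\big(\mathcal R_{1-\alpha}(\widehat{\mathbb Q}_N),R\big)\le\widetilde\rho\Big\}.$$
The inner supremum bounds the true conditional cost of $\mathbf x$ whenever $\mathbb Q_{\widetilde\Xi}$ is feasible in it.

**Definition 1 (Universal transportation budget).** For $\alpha\in(0,1]$, let
$$\overline\rho_N(\alpha):=\sup\Big\{\mathcal W_2^2\big(\mathcal R_{1-\alpha}(\widehat{\mathbb Q}_N),\mathbb Q_{\widetilde\Xi}\big)\ :\ \widetilde\Xi\text{ Borel},\ \mathbb Q(\widetilde\Xi)=\alpha\Big\}.$$

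**Proposition 1.** *If $\mathbb Q$ is atomless and has bounded support, then*
$$\overline\rho_N(\alpha)^{1/2}=\sup_{R\in\mathcal R_{1-\alpha}(\mathbb Q)}\mathcal W_2\big(\mathcal R_{1-\alpha}(\widehat{\mathbb Q}_N),R\big),$$
*and this is the smallest number that can replace the last term of (1) for all $R$.*

Thus $\overline\rho_N(\alpha)^{1/2}$ is the directed Hausdorff distance between the two trimming sets. Under contaminated sampling, $\overline\rho_N(\alpha)$ is also the least budget that covers every clean law $R$ with $\mathbb Q=\alpha R+(1-\alpha)R'$. The proof follows Lemma 1.

### 2.2. A dual formulation

Put $\mu:=\sum_i\delta_{X_i}$. For a boundedly supported measure $\nu$ of mass $M\le N$, let $T(\nu)$ be the least quadratic cost of transporting $\nu$ to a measure bounded by $\mu$. Each data point thus has unit capacity, and
$$\mathcal W_2^2\big(\mathcal R_{1-\alpha}(\widehat{\mathbb Q}_N),R\big)=T(MR)/M,\qquad M=N\alpha.\tag{2}$$

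**Lemma 1.** *If $g\in\mathbb R_+^N$ and $u(x)\le g_i+|x-X_i|^2$ for all $x$ and $i$, then*
$$T(\nu)\ge\int u\,d\nu-\sum_i g_i.\tag{3}$$
*For some $g\in\mathbb R^N_+$, equality holds with $u(x)=\min_i(g_i+|x-X_i|^2)$, and moreover*
$$\#\{i:g_i>t\}\le\nu(u>t)\qquad\text{for all }t\ge0.\tag{4}$$

*Proof.* Integrating the constraint against a feasible plan gives (3). If $M<N$, spreading $\nu$ evenly over the sample satisfies the $N$ capacity constraints strictly, so they have Lagrange multipliers $g$ that give equality. If $M=N$, use Kantorovich duality and normalize $\min_i g_i=0$. By complementary slackness, each $X_i$ with $g_i>0$ receives unit mass, all of it from points where $u(x)=g_i+|x-X_i|^2\ge g_i$. This proves (4). ∎

*Proof of Proposition 1.* Each $\mathbb Q_{\widetilde\Xi}$ in Definition 1 is a trimming of $\mathbb Q$. Conversely, take a trimming $R$ and the optimal pair $(u,g)$ for $\nu=MR$. Let $\widetilde\Xi$ be an event of probability $\alpha$ on which $u$ takes its largest values. Then $\int u\,d\mathbb Q_{\widetilde\Xi}\ge\int u\,dR$, so (3) gives $T(M\mathbb Q_{\widetilde\Xi})\ge T(MR)$. The last claim follows from the triangle inequality and from taking $R\in\mathcal R_{1-\alpha}(\mathbb Q)$ in (1). ∎

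## 3. Sharp asymptotics and performance guarantee

**Assumption 1.** $\mathbb Q$ has a positive Lipschitz density $q$ on $[0,1]^2$.

Define
$$\Gamma(a):=\frac1\pi\max\Big\{\frac{1-a}4+\frac{2a}{j^2},\,a\Big\},\qquad a_N(\alpha):=\min\Big\{1,\frac{\log(1/\alpha)}{\log N}\Big\},\qquad v(\alpha):=\max_{R\in\mathcal R_{1-\alpha}(\mathbb Q)}\int\frac{dR}{q}.$$
Equivalently, $\alpha v(\alpha)$ is the largest area of an event of probability $\alpha$. We have $1=v(1)\le v(\alpha)\le1/\min q$.

**Theorem 1 (Sharp law).** *Under Assumption 1,*
$$\sup_{0<\alpha\le1}\ \Big|\frac{N}{\log N}\,\overline\rho_N(\alpha)-v(\alpha)\,\Gamma(a_N(\alpha))\Big|\longrightarrow0\quad\text{in probability.}$$

The two branches of $\Gamma$ cross at $a=(5-8/j^2)^{-1}=0.2764\ldots$. The endpoint $\Gamma(0)=1/(4\pi)$ is the matching constant. The endpoint $\Gamma(1)=1/\pi$ is the constant of the largest empty disc (Janson 1987).

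**Corollary 1 (Guarantee for all side information).** *Let Assumption 1 hold, fix $\delta\in(0,1)$, and set $\widetilde\rho_N^{\pm}(\alpha):=(1\pm\delta)\,v(\alpha)\Gamma(a_N(\alpha))\log N/N$. W.h.p., the following hold for all $\alpha\in(0,1]$.*

1. *With budget $\widetilde\rho_N^{+}(\alpha)$, the ambiguity set of (P) contains $\mathbb Q_{\widetilde\Xi}$ for every event of probability $\alpha$. Hence the worst-case cost bounds the true conditional cost of every decision.*
2. *With budget $\widetilde\rho_N^{-}(\alpha)$, it misses $\mathbb Q_{\widetilde\Xi}$ for some such event.*
3. *Inequality (1) holds for all $R$ with $\alpha^{-1/2}$ replaced by $(1+\delta)\sqrt{4\pi v(\alpha)\Gamma(a_N(\alpha))}$, which is at most $2(1+\delta)/\sqrt{\min q}$.*

*Proof.* Combine Theorem 1 with Proposition 1, using $v\Gamma\ge1/(4\pi)$ and $\overline\rho_N(1)=\mathcal W_2^2(\widehat{\mathbb Q}_N,\mathbb Q)$. ∎

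**Remark 1.** Item 3 covers conditioning on null events such as $\{\mathbf z=\mathbf z^*\}$, simultaneously for all $\mathbf z^*$. Under Assumption 1, the sampling term in (1) thus need not deteriorate as $\alpha\to0$.

### 3.1. The case of the uniform distribution

Dilate the square to $D:=[0,\sqrt N]^2$, and let $\lambda$ be Lebesgue measure on $D$. Let $T^\partial(\nu)\le T(\nu)$ be the cost when mass may also be delivered, without a capacity limit, to $\partial D$. For $1\le M\le N$, define the *hole rate* and the *disc rate*
$$\kappa_h(M):=\frac{\log(N/M)}\pi,\qquad \kappa_d(M):=\frac{\log M}{4\pi}+\frac{2\log(N/M)}{\pi j^2}.$$
Let $\kappa:=\max\{\kappa_h,\kappa_d\}$, and $\kappa(M):=\kappa(1)$ for $M<1$. Then $\kappa(N\alpha)=n\,\Gamma(a_N(\alpha))$. All three rates are at most $n$ and are 1-Lipschitz in $\log M$.

**Theorem 2.** *Let the $X_i$ be uniform on $D$, and fix $\varepsilon\in(0,1/20)$. W.h.p., for all $M\in(0,N]$,*
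$$M\big(\kappa(M)-C\varepsilon n\big)\le\sup_\nu T^\partial(\nu)\le\sup_\nu T(\nu)\le M\big(\kappa(M)+C\varepsilon n\big),$$
*where the suprema run over measures $\nu\le\lambda$ of mass $M$.*

Heuristically, the points at squared distance at least $\kappa_h(M)$ from the sample have total area about $M$. A disc of area $M$ instead pays the usual matching cost $\log M/(4\pi)$ per unit mass, plus the cost of importing mass if it is underpopulated. Among $N/M$ discs, the largest deficit is about $\sqrt{2\log(N/M)}$ standard deviations, and the first Dirichlet eigenvalue $\pi j^2/M$ converts it into a cost. A similar competition between area and eigenvalue appears in Donsker and Varadhan (1975).

The lower bound is proved in Appendix A.4. The upper bound must exclude every other event, and it rests on three estimates.

Put $\omega:=n^{1/100}$. For $k\in\{-1,1,3,9\}$, the *$k$-cells* are the dyadic subsquares of $D$ whose side $\ell_k$ lies in $[\omega^k\sqrt n,\,2\omega^k\sqrt n)$. Let $\mu_k$ be the density obtained by averaging $\mu$ over each $k$-cell, and let $w:=1-\mu_1$.

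**Lemma 2 (Smoothing).** *With probability at least $1-C/N$, we have $\|w\|_\infty\le C/\omega$, and on every 3-cell $B$ the density $\mu_1$ can be transported to $\mu|_B$ at cost at most $Cn|B|/\omega^2$.*

**Proposition 2 (A local plan).** *Fix $\varepsilon\in(0,1)$. W.h.p., there are a function $r:D\to[0,3\sqrt n]$ and a plan that transports $\lambda$ to a measure bounded by $(1+C\omega^{-9})\mu$, moving each $x$ by at most $r(x)$, such that*
$$\big|\{r^2>\kappa_h(M)+\varepsilon n\}\big|\le M/n\qquad\text{for all }M\in[1,N].$$

**Proposition 3 (Random Faber–Krahn inequality).** *Fix $\varepsilon\in(0,1)$. W.h.p., for all $m\in[1,N]$ and all Lipschitz $h:D\to\mathbb R$ with $|\{h\ne0\}|\le m$,*
$$\Big(\int hw\Big)^2\le m\,\big(\kappa_d(m)+\varepsilon n\big)\int|\nabla h|^2.$$

*Proof of the upper bound in Theorem 2.* Assume that the three conclusions hold. Let $\nu\le\lambda$ have mass $M\ge1$, and take the optimal pair $(u,g)$ of Lemma 1. We split the dual objective at a level $t$, and charge the hole rate below $t$ and the disc rate above it.

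Let $\tau:=n\omega^7$. By the pigeonhole principle, some $t\in\{2\tau,4\tau,\dots,2\lfloor\omega\rfloor\tau\}$ satisfies
$$\nu(t-\tau<u\le t+\tau)\le M/\lfloor\omega\rfloor.\tag{5}$$
Since $\nu\le\lambda$, we have $T(\nu)\le I_1+I_2$, where
$$I_1:=\int\min(u,t)\,d\nu-\sum_i\min(g_i,t),\qquad I_2:=\int(u-t)^+d\lambda-\sum_i(g_i-t)^+.$$

*The low part.* If the plan of Proposition 2 sends $x$ to $X_i$, then $u(x)\le g_i+r(x)^2$ and $r(x)^2\le\tau$. Hence
$$\min(u(x),t)-\min(g_i,t)\le r(x)^2\,\mathbb I\{u(x)\le t+\tau\}.$$
Integrate this against the plan weighted by $d\nu/d\lambda$. By (4), $\sum_i\min(g_i,t)\le tM$, so the capacity excess contributes at most $C\omega^{-9}tM=o(nM)$. The exceptional set of Proposition 2 contributes at most $9M$. Therefore
$$I_1\le(\kappa_h(M)+\varepsilon n)\,\nu(u\le t+\tau)+o(nM).\tag{6}$$

*The high part.* We use the Hopf–Lax interpolation, as in Ambrosio et al. (2019) and Ledoux (2017). For $s\in[\varepsilon,1]$, set
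$$h_s(x):=\Big(\min_i\big(g_i+|x-X_i|^2/s\big)-t\Big)^+.$$
Then $h_1=(u-t)^+$ and $\partial_sh_s=-\frac14|\nabla h_s|^2$ almost everywhere. All the $h_s$ vanish outside the union $\Omega$ of the 3-cells that meet $\{h_\varepsilon>0\}$. If $\Omega$ is empty, then $I_2\le0$, so suppose it is not.

Every $X_i\in\Omega$ has $g_i>t-2\ell_3^2/\varepsilon\ge t-\tau$. By Lemma 2, (4) and (5),
$$|\Omega|\le(1+o(1))\,\mu(\Omega)\le\nu(u>t+\tau)+o(M).\tag{7}$$
Also, $h_\varepsilon(x)\le(g_i-t)^++|x-X_i|^2/\varepsilon$ for all $x$ and $i$. Applying Lemma 2 on the cells of $\Omega$ gives
$$\int h_\varepsilon\,\mu_1-\sum_i(g_i-t)^+\le o(nM).\tag{8}$$

Set $m:=\max\{|\Omega|,\varepsilon M\}\in[1,N]$ and $A^2:=m(\kappa_d(m)+\varepsilon n)$. The densities $\rho_s:=\mu_1+\frac{s-\varepsilon}{1-\varepsilon}w$ run from $\mu_1$ to $1$ and are at least $1-\varepsilon$. By Proposition 3,
$$\frac d{ds}\int h_s\rho_s\le\frac{A\|\nabla h_s\|_2}{1-\varepsilon}-\frac{1-\varepsilon}4\|\nabla h_s\|_2^2\le\frac{A^2}{(1-\varepsilon)^3}.$$
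Integrate over $s$, and use (7), (8) and $\kappa_d(m)=\kappa_d(M)+o(n)$. This yields
$$I_2\le\kappa_d(M)\,\nu(u>t+\tau)+C\varepsilon nM.$$
Adding (6) proves the bound for $M\ge1$.

If $M<1$, then $T(\nu)\le Md^2$, where $d$ is the largest distance from a point of $D$ to the sample. Apply the case $M=1$ to a unit square containing such a point. This gives $d\le(\kappa(1)+C\varepsilon n)^{1/2}+\sqrt2$, as required. ∎

### 3.2. The case of a non-uniform density

*Proof of Theorem 1.* We use the subdivision scheme of Benedetto and Caglioti (2020) and Ambrosio et al. (2022). Here constants may depend on $q$.

Cut $[0,1]^2$ into square tiles $B$ of small side $\eta$. Let $q_B$ be the mean of $q$ on $B$, and let $N_B$ be the number of data points in $B$. Given the counts, these points are i.i.d. with law $\mathbb Q_B$. The Knothe map, built from the marginal and conditional distribution functions, sends $\mathbb Q_B$ to the uniform law on $B$. It preserves $\partial B$ and differs from the identity by an $O(\eta)$-Lipschitz map.

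Let $T_B$ and $T_B^\partial$ be the two costs computed within $B$. Applying Theorem 2 in each tile, we obtain w.h.p. that, for all $B$ and all $M_B\le N_B$, the suprema of both costs over $\nu_B\le N_B\mathbb Q_B$ of mass $M_B$ equal
$$\frac{M_B}{Nq_B}\big(\kappa(M_B)+O(\eta n)\big).\tag{9}$$
Suppose that $\sum_BM_B\le M$. Tiles with $M_B<M/n$ contribute $o(nM/N)$ in total, and the others have $\kappa(M_B)=\kappa(M)+o(n)$. Hence the sum of (9) over the tiles is
$$\frac{\kappa(M)}N\sum_B\frac{M_B}{q_B}+O(\eta nM/N).\tag{10}$$

Two probability densities on the square that are bounded above and below are at $\infty$-Wasserstein distance at most a constant times their uniform distance (García Trillos and Slepčev 2015, Theorem 1.2). So w.h.p. there is a coupling of $N\mathbb Q$ and $\sum_BN_B\mathbb Q_B$ with displacements at most $n^{1/4}N^{-1/2}$. Pushing a submeasure of mass at most $M$ through it changes $\sqrt T$ by $o(\sqrt{nM/N})$.

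Let $M=N\alpha$. For the upper bound, push any $\nu\le N\mathbb Q$ of mass $M$ through the coupling and serve it tile by tile. The resulting masses satisfy $\sum_BM_B/q_B\le M(v(\alpha)+O(\eta))$.

For the lower bound, let $R$ attain $v(\alpha)$ and put $M_B:=(1-\eta)MR(B)$. W.h.p., $M_B\le(1-\eta)N\mathbb Q(B)\le N_B$ for all $B$. Choose $\nu_B$ that nearly maximize $T_B^\partial$. Mass leaving a tile crosses its boundary, so $T(\sum_B\nu_B)\ge\sum_BT_B^\partial(\nu_B)$. Push $\sum_B\nu_B$ back through the coupling, and enlarge the result to a measure $\nu\le N\mathbb Q$ of mass $M$. Enlarging cannot decrease $T$.

In both directions, (10), (2) and Proposition 1 give $N\overline\rho_N(\alpha)=v(\alpha)\kappa(N\alpha)+O(\eta n)$, uniformly in $\alpha$. Since $\eta$ is arbitrary, the theorem follows. ∎

## 4. Conclusions

In the plane, protecting a decision against every choice of side information costs only a bounded multiple of the unconditional Wasserstein budget. We have identified that multiple at every trimming level, together with events that attain it to leading order.

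The result is asymptotic, and we have not estimated the sample size at which the leading term becomes accurate. It concerns the quadratic cost and densities bounded away from zero. For Wasserstein orders $1\le p<2$, the radius $\overline\rho_N(\alpha)^{1/2}$ remains sufficient because $\mathcal W_p\le\mathcal W_2$, but we do not determine the sharp constant.

## Appendix A. Proofs of the estimates

We keep the setting of Section 3.1 and write $W:=\lambda-\mu$ and $\langle f,W\rangle:=\int f\,dW$. This variable is centered, with variance $\|f\|_2^2-(\int f)^2/N$.

We use Talagrand's inequality in the forms of Bousquet (2002) and Klein and Rio (2005). Let $Z=\sup_f\langle f,W\rangle$, taken over a class that is separable in the uniform norm and satisfies $\|f\|_2\le\sigma$ and $\|f\|_\infty\le\zeta$. For $s>0$ and $\gamma\in(0,1]$, each of the bounds
$$\pm(Z-\mathbb EZ)\le\gamma\,\mathbb EZ+\sigma\sqrt{2s}+C\zeta s/\gamma\tag{11}$$
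holds with probability at least $1-e^{-s}$. For a single function, this is Bernstein's inequality.

### A.1. Proof of Lemma 2

For the first claim, apply (11) with $s=2n$ to $\mathbb I_B/|B|$ for each 1-cell $B$.

Now let $B$ be a 3-cell. The norm $\|\mu_{-1}-1\|_{L^2(B)}$ is a supremum as in (11), with $\sigma=1$, $\zeta=1/\ell_{-1}$ and mean at most $\ell_3/\ell_{-1}$. Taking $s=2n$, we get for all such $B$
$$\|\mu_{-1}-\mu_1\|_{L^2(B)}\le\|\mu_{-1}-1\|_{L^2(B)}\le C\omega\sqrt n.$$
On a square of side $\ell$, a density $\rho$ with mean $\bar\rho\ge\frac12$ can be transported to $\bar\rho$ at cost at most $C\ell^2\|\rho-\bar\rho\|_2^2$. This follows from the bound $\mathcal W_2(\bar\rho,\rho)\le2\|\rho-\bar\rho\|_{\dot H^{-1}(\bar\rho)}$ of Peyre (2018) and the Poincaré inequality.

Applied on each 1-cell of $B$, this moves $\mu_1$ to $\mu_{-1}$ at cost at most $Cn^2\omega^4$. Moving $\mu_{-1}$ to $\mu$ costs at most $C\ell_{-1}^2|B|$. Since $|B|\ge n\omega^6$, both costs are at most $Cn|B|/\omega^2$. ∎

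### A.2. Proof of Proposition 2

For a 9-cell $B$, let $B^*$ be its union with the cells that touch it. Let $r_B$ be the least $r$ such that $\lambda|_{B^*}$ can be transported to a measure bounded by $\mu$ with displacements at most $r$. Let $k_B\in\{0,1,2\}$ be the number of sides of $D$ within distance $2\ell_9$ of $B$. We claim that
$$\mathbb P(r_B>r)\le\exp\big(-2^{-k_B}\pi r^2+o(n)\big),\qquad 0\le r\le3\sqrt n.\tag{12}$$

We may assume that $r':=r-2\ell_{-1}>0$. If $r_B>r$, Hall's theorem gives a set $A\subseteq B^*$ whose $r$-neighborhood contains fewer than $|A|$ data points. Let $A'$ be the union of the $(-1)$-cells of $B^*$ that meet $A$, and let $A''$ be the $r'$-neighborhood of $A'$ in $D$. Then $\mu(A'')<|A'|$. There are $\exp(O(\omega^{20}))=e^{o(n)}$ choices of $A'$.

Fix one choice, and write $x=|A'|$ and $y=|A''|$. Chernoff's bound and $\log(y/x)\le2(\sqrt{y/x}-1)$ give
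$$\mathbb P(\mu(A'')<x)\le\exp\big(-y+x+x\log(y/x)\big)\le\exp\big(-(\sqrt y-\sqrt x)^2\big).$$
Reflect $A'$ in the $k_B$ nearby sides. The resulting set has area $2^{k_B}x$, and its $r'$-neighborhood in the plane has area $2^{k_B}y$. By the Brunn–Minkowski inequality, $(\sqrt y-\sqrt x)^2\ge2^{-k_B}\pi r'^2$. This proves (12).

Set $r(x):=r_B$ for $x\in B$. By (12), $r\le3\sqrt n$ everywhere w.h.p. The cells with $k_B=k$ have total area at most $N^{1-k/2+o(1)}$. Hence, for $M\ge1$,
$$\mathbb E\big|\{r^2>\kappa_h(M)+\varepsilon n/2\}\big|\le N^{-\pi\varepsilon/8+o(1)}\big(M+M^{1/2}+1\big)\le MN^{-\varepsilon/4}.$$
Markov's inequality and a union bound over $M=1,2,4,\dots$ give the stated area bound. For other $M$, round down to a power of two.

To build the plan, shift the grid of 9-cells by a vector in $[0,\ell_9)^2$. The part of a shifted cell inside $D$ lies in $B^*$ for each $B$ that it meets. Serve it with the plan of the $B$ having the smallest $r_B$. Sum over the shifted cells and average over the shift.

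Each $x$ then moves by at most $r(x)$. The load of a data point is at most the average number of shifted cells within distance $3\sqrt n$ of it. This is at most $(1+6\sqrt n/\ell_9)^2\le1+C\omega^{-9}$. ∎

### A.3. Proof of Proposition 3

A *$K$-shape of side $b$* is a nonempty union $U$ of closed dyadic subsquares of $D$ of side $b$, with $\operatorname{diam}U\le Kb$. Let $\mathcal H(U)$ be the space of functions in $H^1(D)$ that vanish almost everywhere outside $U$.

The next lemma reduces arbitrary supports to shapes, with a loss that tends to zero. It resembles the atomic decompositions of Hardy–Sobolev spaces (Strichartz 1990), and its first step is the Lipschitz truncation of Acerbi and Fusco (1984).

**Lemma 3 (Decomposition).** *For each $\delta\in(0,1/4]$ there is $K=K(\delta)$ with the following property. Let $0<m\le N$, and let $h$ be Lipschitz on $D$ with $|\{h\ne0\}|\le m$ and $\|\nabla h\|_2^2\le m$. Then $h=h'+\sum_kh_k$, with $\sum_k|h_k|$ bounded, where:*

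1. *$h_k\in\mathcal H(U_k)$ for $K$-shapes $U_k$, and no point lies in more than eight of them;*
2. *$\sum_k|U_k|\le(1+\delta)m$ and $\sum_k\|\nabla h_k\|_2^2\le(1+\delta)m$;*
3. *$h'$ is Lipschitz, $|\{h'\ne0\}|\le\delta^2m$ and $\|\nabla h'\|_2^2\le4m$.*

*Proof.* Let $G$ be the Hardy–Littlewood maximal function of $|\nabla h|\mathbb I_D$. Then $\|G\|_2^2\le Cm$, and $|h(x)-h(y)|\le C|x-y|(G(x)+G(y))$ on $D$ (Hajłasz 1996).

Fix a small absolute constant $c$. Since $\sum_{i\ge0}4^i|\{G>2^i\}|\le Cm$, some $i\le C/(c\delta^2)$ has $4^i|\{G>2^i\}|\le c\delta^2m$. Let $\tilde h$ be a $C2^i$-Lipschitz extension of $h$ from $D\cap\{G\le2^i\}$ to $D$. For $c$ small enough, $h':=h-\tilde h$ satisfies item 3, and both $|\{\tilde h\neq0\}|$ and $\|\nabla\tilde h\|_2^2$ are at most $(1+\delta^2)m$. Moreover, $\tilde h$ is $L$-Lipschitz for some $L=L(\delta)\ge1$.

We now localize $\tilde h$, using its own size as the local length scale. Let $J\ge10$. Let $\chi$ be the continuous function that equals 1 on $[1,J]$, vanishes outside $[0,J+1]$, and is affine in between. Its translates by multiples of $J$ sum to one.

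Draw $\theta_0,\theta_1,\theta_2$ independently and uniformly from $[0,J]$. For $k=(k_0,k_1,k_2)\in\mathbb Z^3$, put $t_k:=\exp(\theta_0+k_0J+J+1)$ and
$$h_k(x):=\tilde h(x)\;\chi\big(\log|\tilde h(x)|-\theta_0-k_0J\big)\prod_{i=1,2}\chi\big(x_i/t_k-\theta_i-k_iJ\big),$$
with $h_k:=0$ where $\tilde h=0$. Then $\sum_kh_k=\tilde h$ and $\sum_k|h_k|=|\tilde h|$. Discard the $h_k$ that vanish identically.

The set $\{h_k\ne0\}$ has diameter at most $2(J+1)t_k$, and on it $e^{-J-1}t_k\le|\tilde h|\le t_k$. In particular, $|\nabla h_k|\le2|\nabla\tilde h|+2$. Let $b_k\le\sqrt N$ be the largest dyadic side not exceeding $e^{-J-1}t_k/(4L)$. Let $U_k$ be the union of the dyadic squares of that side which meet $\{h_k\neq0\}$. It is a $K$-shape, with $K$ depending only on $J$ and $L$.

By the Lipschitz bound, at each $x\in U_k$ we have $\tilde h(x)\ne0$, and all three arguments of $\chi$ lie in $[-1,J+2]$. Hence $x$ belongs to at most eight shapes.

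Call a point of $\{\tilde h\ne0\}$ *central* if, for some $k$, all three arguments lie in $(2,J-1)$. Such a point belongs only to that $U_k$, and $h_k=\tilde h$ near it. A given point is noncentral with probability at most $9/J$. So for some choice of the shifts, the integral of $1+|\nabla\tilde h|^2$ over the noncentral points is at most $Cm/J$. Both sums in item 2 are then at most $(1+\delta^2+C/J)m$. Taking $J$ to be a large multiple of $1/\delta$ finishes the proof. ∎

Fix $\delta\in(0,1/4]$ and $K=K(\delta)$, and define
$$\|w\|_U:=\sup\Big\{\int hw\ :\ h\in\mathcal H(U),\ \|\nabla h\|_2\le1\Big\}.$$

*Step 1: the spectrum of a shape.* Let $\Lambda_1\le\Lambda_2\le\cdots$ be the eigenvalues of the Dirichlet form on $\mathcal H(U)$, with $L^2$-orthonormal eigenfunctions $e_i$. If $U=D$, discard the constant eigenfunction, which is orthogonal to $w$. Then
$$\|w\|_U^2=\sum_i\frac{(\int e_iw)^2}{\Lambda_i}.$$
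The Faber–Krahn inequality says that $|\{f\ne0\}|\,\|\nabla f\|_2^2\ge\pi j^2\|f\|_2^2$ for $f\in H^1(\mathbb R^2)$. We have
$$\Lambda_1|U|\ge\begin{cases}\pi j^2&\text{if $U$ meets no side of $D$,}\\ \pi j^2/2&\text{if $U$ meets exactly one side,}\\ c_K&\text{in all cases.}\end{cases}\tag{13}$$
The first line is Faber–Krahn, and the second follows from it by even reflection. The third holds because, up to similarity, there are only finitely many of these eigenvalue problems.

Comparison with the Neumann eigenvalues of the at most $K^2$ squares of $U$ gives $i\le\Lambda_i|U|/(4\pi)+C_K(\sqrt{\Lambda_i|U|}+1)$. Consequently,
$$\frac1{\Lambda_i}\le(1+o(1))\frac{|U|}{4\pi i}\qquad\text{for }i>\sqrt n.\tag{14}$$

*Step 2: one shape.* We claim that, if $|U|\ge1$ and $0<s\le3n$, then with probability at least $1-2e^{-s}$,
$$\frac{\|w\|_U^2}{|U|}\le\frac{\log|U|}{4\pi}+\frac{2s}{\Lambda_1|U|}+o(n).\tag{15}$$
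Let $\Pi$ denote averaging over 1-cells. Then $\int fw=\langle\Pi f,W\rangle$, with $\|\Pi f\|_2\le\|f\|_2$ and $\|\Pi f\|_\infty\le\|f\|_2/\ell_1$. We have $\|w\|_U^2\le Y^2/\Lambda_1+Z^2$, where
$$Y^2:=\sum_{i\le\sqrt n}\Big(\int e_iw\Big)^2,\qquad Z^2:=\sum_{i>\sqrt n}\frac{(\int e_iw)^2}{\Lambda_i}.$$
Both $Y$ and $Z$ are suprema as in (11), with $\zeta=\sigma/\ell_1$. We take $\gamma=\omega^{-1/2}$.

For $Y$, we have $\sigma=1$ and $\mathbb EY\le n^{1/4}$. Hence $Y^2\le2s+o(n)$ with probability at least $1-e^{-s}$.

For $Z$, (14) gives $\sigma^2\le|U|/\sqrt n$. The numbers $p_i:=\|\Pi e_i\|_2^2$ are at most 1. Bessel's inequality, applied to the indicator of each 1-cell, gives $\sum_ip_i\le|U|/\ell_1^2\le|U|$. Thus $\sum_ip_i/i\le\log|U|+2$, and (14) yields
$$\mathbb EZ^2\le|U|\Big(\frac{\log|U|}{4\pi}+o(n)\Big).$$
By (11), $Z\le\mathbb EZ+o(\sqrt{n|U|})$ with probability at least $1-e^{-s}$. This proves (15).

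*Step 3: all shapes.* On the event of Lemma 2, shapes with $|U|<1$ satisfy $\|w\|_U^2\le|U|/\Lambda_1\le C_K|U|$. The remaining shapes have $O_K(n)$ possible sides $b$. For each $b$, the numbers of shapes meeting no side, one side, and several sides of $D$ are $O_K(N/b^2)$, $O_K(\sqrt N/b)$ and $O_K(1)$, respectively.

Apply (15) and (13), with $s=3n$ for the first two types and $s=\sqrt n$ for the third. Since $\frac1{4\pi}+\frac{12}{\pi j^2}<1$, w.h.p.
$$\|w\|_U^2\le n|U|\qquad\text{for all $K$-shapes.}\tag{16}$$

For $m\in[1,N]$ a power of two, call $U$ *$m$-exceptional* if $1\le|U|\le4m$ and $\|w\|_U^2>|U|(\kappa_d(m)+\delta n)$. Put $s_0:=\log(N/m)+\delta n$, and apply (15) to the three types with $s=s_0$, $s_0/2$ and $\sqrt n$. For each side $b\le2\sqrt m$, the expected total area of the $m$-exceptional shapes is at most
$$C_K\big(Ne^{-s_0}+\sqrt{Nm}\,e^{-s_0/2}+me^{-\sqrt n}\big)\le C_K\,me^{-\sqrt n}.$$
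Sum over $b$, apply Markov's inequality, and take a union bound over $m$. W.h.p., for every such $m$, the $m$-exceptional shapes cover an area of at most $m/n$.

*Step 4: all functions.* Let $A_*$ be the least constant such that $|\int hw|\le A_*|\{h\ne0\}|^{1/2}\|\nabla h\|_2$ for all Lipschitz $h$. It is finite by the $L^1$ Poincaré inequality, because $w$ is bounded and has mean zero.

Constant functions are trivial, so normalize $h$ to have $\|\nabla h\|_2^2=m$, where $|\{h\neq0\}|\le m\le N$. Lemma 3 and the Cauchy–Schwarz inequality give
$$\Big|\int hw\Big|\le\Big((1+\delta)m\sum_k\|w\|_{U_k}^2\Big)^{1/2}+2\delta A_*m.\tag{17}$$
Taking $m=|\{h\ne0\}|$ and using (16), we find $A_*\le(1+\delta)\sqrt n+2\delta A_*$. Hence $A_*\le3\sqrt n$.

Now let $m\in[1,N]$, and round it down to a power of two in Step 3. By the bounded overlap and (16), the exceptional $U_k$ contribute at most $8m$ to the sum in (17). Thus
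$$\sum_k\|w\|_{U_k}^2\le m\,\big(\kappa_d(m)+C\delta n\big).$$
Then (17) gives $(\int hw)^2\le m^2(\kappa_d(m)+C\delta n)$. Choosing $\delta$ to be a small multiple of $\varepsilon$ proves the proposition. ∎

### A.4. Proof of the lower bound in Theorem 2

The function $M\mapsto\sup_\nu T^\partial(\nu)$ is nondecreasing. For the range $M\ge1$, it therefore suffices to treat $M=1$ and the $O_\varepsilon(n)$ values $(1-\varepsilon)^iN\ge1$ with $i\ge1$, each with failure probability $O(N^{-\varepsilon/2})$. Fix such an $M$.

**Holes.** Let $\pi r^2=\log(N/M)-\varepsilon n$, which we may assume is positive. The square $D$ contains at least $cN/n$ disjoint discs of radius $r+1$. Each is empty with probability $MN^{\varepsilon-1+o(1)}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, at least $M$ of the discs are empty, except with probability $N^{-\varepsilon+o(1)}$.

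Place $\nu$ on the concentric unit discs. All its mass is at distance at least $r$ from the sample and from $\partial D$, so $T^\partial(\nu)\ge M(\kappa_h(M)-\varepsilon n)$. Multiples of the measure built for $M=1$ settle all $M<1$.

**A disc.** If $M\le\sqrt N$, then $\kappa_h\ge\kappa_d$, so assume $M>\sqrt N$. We construct a dual function with a slowly varying part $\psi$ and an oscillating part $\varphi$.

*Step 1: the slow part.* Suppose first that $\log(N/M)\ge2\varepsilon n$. Place $cN/M$ disjoint discs of area $M$ in the central half of $D$. On each, let $e_0\ge0$ be the $L^2$-normalized first Dirichlet eigenfunction. It has eigenvalue $\Lambda_0=\pi j^2/M$ and satisfies $e_0\le CM^{-1/2}$. Put $A:=\sqrt{2(\log(N/M)-\varepsilon n)}$.

A Poisson process $\mu'$ of intensity $1+n/\sqrt N$ can be coupled so that $\mu'\ge\mu$ with probability at least $1-1/N$. By the Poisson exponential formula, for each fixed real $t$,
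$$\log\mathbb E\exp\big(t\sqrt n\,\langle e_0,\lambda-\mu'\rangle\big)=nt^2/2+o(n).$$
The Gärtner–Ellis theorem then gives
$$\mathbb P\big(\langle e_0,\lambda-\mu'\rangle\ge A\big)\ge e^{-A^2/2-o(n)}=(M/N)\,N^{\varepsilon-o(1)}.$$
These events are independent across discs. So with probability at least $1-2/N$, some disc $E$ has $\langle e_0,W\rangle\ge A$.

If instead $\log(N/M)<2\varepsilon n$, let $E$ be the square of area $M$ concentric with $D$. Let $(e_0,\Lambda_0)$ be its first Dirichlet eigenpair, and put $A:=1$. By (11), $\langle e_0,W\rangle\ge-C\sqrt n$ with probability at least $1-1/N$.

In both cases, $\psi:=2Ae_0/\Lambda_0$, extended by zero, satisfies
$$\langle\psi,W\rangle-\tfrac14\|\nabla\psi\|_2^2=\frac{2A\langle e_0,W\rangle-A^2}{\Lambda_0}\ge M\Big(\frac{2\log(N/M)}{\pi j^2}-\varepsilon n\Big).\tag{18}$$
On $E$, we have $|\nabla^i\psi|\le C\sqrt n\,M^{(1-i)/2}$ for $i=0,1,2$. On the concentric copy $E'$ of $E$ with area $(1-\varepsilon)M$, we have $\psi\ge c_\varepsilon\sqrt M$.

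*Step 2: the oscillating part.* We make the following construction for every candidate $E$. Pack $E'$ with disjoint squares $B$ of side $b:=\sqrt M N^{-\varepsilon}\ge N^{1/5}$ and total area at least $(1-2\varepsilon)M$.

On each $B$, take the normalized Dirichlet sine modes $e_{B,k}$, extended by zero, for $k\in\{1,2,\dots\}^2$ with $|k|\le bN^{-\varepsilon}$. Their eigenvalues are $\Lambda_k=\pi^2|k|^2/b^2$. Set
$$\varphi:=2\sum_{B,k}\frac{\langle e_{B,k},W\rangle}{\Lambda_k}\,e_{B,k},\qquad Z^2:=\sum_{B,k}\frac{\langle e_{B,k},W\rangle^2}{\Lambda_k}.$$
Then $\langle\varphi,W\rangle=2Z^2$ and $\|\nabla\varphi\|_2^2=4Z^2$.

Each coefficient has variance at least $1-b^2/N$, and $\sum_k|k|^{-2}=\frac\pi2\log(bN^{-\varepsilon})+O(1)$. Hence $\mathbb EZ^2\ge M(\log M/(4\pi)-C\varepsilon n)$. Also, $Z$ is a supremum as in (11), with $\sigma\le b$ and $\zeta\le C\sqrt n$. Take $\gamma=1/n$. Integrating the upper tail gives $\mathbb EZ\ge(1-o(1))(\mathbb EZ^2)^{1/2}-o(\sqrt M)$. The lower tail with $s=3n$ then gives, for all candidates simultaneously and with probability at least $1-1/N$,
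$$Z^2\ge M\Big(\frac{\log M}{4\pi}-C\varepsilon n\Big).\tag{19}$$

At a point $x$ inside a square, each partial derivative of $\varphi$ has the form $\langle f_x,W\rangle$. Derivatives of $e_{B,k}$ of order $i$ are at most $2\Lambda_k^{i/2}/b$. Summing over $k$, we find:

- for first derivatives, $\|f_x\|_2\le C\sqrt n$ and $\|f_x\|_\infty\le C$;
- for second derivatives, both norms are at most $CN^{-\varepsilon}$.

Derivatives of $\varphi$ of orders two and three are deterministically at most $CN$. Apply (11) with $s=10n$ on a net of mesh $N^{-2}$. With probability at least $1-1/N$, inside all squares of all candidates,
$$|\nabla\varphi|\le Cn,\qquad|\nabla^2\varphi|\le CnN^{-\varepsilon}.\tag{20}$$
Since $\varphi$ vanishes on the boundaries of the squares, it follows that $|\varphi|\le Cnb=o(\sqrt M)$.

*Step 3: the dual bound.* The function $u:=\psi+\varphi$ is nonnegative, is $Cn$-Lipschitz, and vanishes outside $E$. It satisfies $u\le\operatorname{dist}(\cdot,\partial D)^2$, because $u\le C\sqrt{Nn}$ and $E$ is at distance at least $c\varepsilon\sqrt N$ from $\partial D$.

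Put $g_i:=\max_x(u(x)-|x-X_i|^2)\ge0$. The argument for (3) applies to $T^\partial$ and gives
$$T^\partial(\lambda|_E)\ge\langle u,W\rangle-\sum_i\big(g_i-u(X_i)\big).$$
The maximizer defining $g_i$ lies within distance $Cn$ of $X_i$. So $g_i-u(X_i)$ is at most one quarter of the supremum of $|\nabla u|^2$ over that ball.

Group the data points by 1-cells. By Lemma 2, each cell holds $(1+o(1))\ell_1^2$ of them. Cells within distance $Cn$ of $\partial E$ or of some $\partial B$ have total area $O(nM/b)$, so they contribute $o(M)$. The other cells outside $E$ contribute nothing. On the $Cn$-neighborhood of each remaining cell, $|\nabla u|^2$ oscillates by $o(1)$, by (20) and the bounds on $\psi$. Hence
$$\sum_i\big(g_i-u(X_i)\big)\le\frac{1+o(1)}4\|\nabla u\|_2^2+o(M).$$

Finally, $\int\nabla\psi\cdot\nabla\varphi=\Lambda_0\int\psi\varphi=O(n^{3/2}b\sqrt M)=o(M)$, and $\|\nabla\psi\|_2^2=O(nM)$. By (18) and (19),
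$$T^\partial(\lambda|_E)\ge\langle\psi,W\rangle-\tfrac14\|\nabla\psi\|_2^2+(1-o(1))Z^2-o(nM)\ge M\big(\kappa_d(M)-C\varepsilon n\big).$$
Together with the bound from holes, this completes the proof. ∎
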